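# Area-Slowdown Trade-off for Emulating Meshes with Separable Buses by Static Buses of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

*Abstract*—The mesh with separable buses (MSB) is a mesh-connected computer whose row and column buses can be cut into segments by switches. We ask how much area a machine without switches needs in order to keep up with the $n\times n$ MSB. The machine may have static buses of any shape, with $O(1)$ words of wiring at each grid point. We use the standard emulation model, in which data may be placed anywhere, moved and recomputed, but not encoded. We prove that the area $A$ and the slowdown $T$ satisfy $AT^2=\Omega((n\log n/\log\log n)^2)$. This holds even if the slowdown is averaged over an arbitrarily long computation, and even if the MSB sets its switches only once. For fixed $\varepsilon>0$ and $\log^\varepsilon n\le T\le n$, we show that the least possible area is $\Theta(n^2/T+(n\log n/(T\log\log n))^2)$.

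## I. INTRODUCTION

Switches allow the same bus wires to serve many short connections or a few long ones. The *mesh with separable buses* (MSB) [13] has such a bus in every row and column. In the *mesh with multiple partitioned buses* (MMPB), each row and column instead has $L$ buses whose segments are fixed when the machine is built.

Matsumae compared these models in a series of papers. For constant $L$, simulating one step of the $n\times n$ MSB on an MMPB of the same size takes $\Theta(n^{1/(2L+1)})$ steps [7]. In [10] he observed that the $\log n$ wires of a word-wide bus can be partitioned separately. This gives slowdown $O(\log^2 n)$ with no switches and no extra wire, and pipelining gives $O(\log n)$ [8]. Smaller simulating meshes are considered in [9].

These results compare switched and static machines built from the same amount of hardware. To find the limit of that comparison, we must allow more than a step-by-step simulation on regular buses. The static buses could be irregular. A simulator that knows the whole program could move processors to where the wiring suits them, duplicate computations to save messages, and overlap many steps to hide latency. One might also expect the gap to vanish for programs that never change their switch setting.

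In this paper, we show that the gap survives all of these freedoms. Throughout, logarithms are to base 2 and
$$h=\frac{\log n}{\log\log n}.$$
Consider any static machine of area $A$ with $O(1)$ words of wiring per grid point. Suppose that it emulates with slowdown $T$ all programs of the $n\times n$ MSB that *set the switches only once*. We prove that
$$AT^2=\Omega(n^2h^2).$$
Emulation is meant in the sense of Koch et al. [4]. Words may be copied and recomputed, and we also let them be split into bits, but they may not be encoded.

At equal area the slowdown is therefore $\Omega(h)$, and a work-preserving emulation has slowdown $\Omega(h^2)$. We also give an on-line simulation of arbitrary MSB programs. It shows that our bound, together with the trivial bound $AT=\Omega(n^2)$, is tight for $\log^\varepsilon n\le T\le n$.

The closest earlier lower bound that we know concerns area-universal networks, a subject begun by Leiserson [6]. Bilardi, Chaudhuri, Dubhashi and Mehlhorn [3] proved that a graph hosting every graph of area $a$ with dilation $d$ and congestion $c\le\sqrt a/\log\log a$ has area $\Omega(a\log a/(c^2\log 2d))$. With $a=n^2$ and a host of area $O(n^2)$, this gives $\max(c,d)=\Omega(\sqrt h)$. Our slowdown bound is the square of this, and it allows buses, migration and recomputation. Their inequality treats $c$ and $d$ separately, so it is not a special case of ours. Allowing recomputation is a real concern, since redundancy is used in the universal circuits of constant slowdown and polynomially larger area in [2].

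Charging separately for wires of different lengths is an old idea in layout theory [3, 5]. The difficulty here is that a simulator can squeeze the computation into a region rich in wires of the length it needs. We prevent this by superimposing $O(\log\log\log n)$ networks of very different scales. Each network roughly replaces the density at which the computation can be packed by its square root.

Section II defines the models. Section III proves the lower bound. Section IV gives the simulation and the resulting trade-off, and Section V discusses what remains open.

## II. PRELIMINARIES

### A. Models

The $n\times n$ MSB is a synchronous mesh of processing elements (PEs) with local links. Every row and column has one word-wide bus, which each PE on it can section. As in [10], a segment delivers $\phi$ if nobody writes, the written word if all writers agree, and $\perp$ otherwise. We call this result the *join* of the written words. The join is associative, commutative and idempotent, with $\phi$ neutral and $\perp$ absorbing.

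A word has $B=\lceil\log n\rceil$ bits. The lower bound holds for every $B\ge1$.

A *static host* of *area* $A$ and *width* $W\ge1$ has a processor at each point of a set $X\subset\mathbb Z^2$ with $|X|=A$. It also has a collection of *wires*. A wire is a subset of $X$ that is connected in the grid, and its *size* is its number of points. Each point lies on at most $WB$ wires. A host step has two sub-steps.

1) *Broadcast:* Each wire carries one bit, held at the start of the step by one of its processors, to all its processors. A processor may use all its wires at once.

2) *Compute:* Each processor computes at most one word.

Memory is unlimited. Up to a constant factor in time, a word-model MMPB has the wiring of a static host with $W=O(L)$. The bit-model MMPB of [10], with $\log n$ wires per row and column, has $A=n^2$ and $W=O(1)$.

### B. Graph Programs and Emulations

A graph $G$ defines a computation. For each vertex $v$ and time $t\ge0$ there is a word, the *value* $(v,t)$. For $t\ge1$ it is computed from the *operands* $(u,t-1)$, where $u$ is $v$ or a neighbor of $v$.

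We call $G$ *$n$-realizable* if it has degree at most 6 and the $n\times n$ MSB can carry out each step of $G$ in at most $C_0$ steps, subject to two conditions:

- The switch setting never changes.
- The PEs only compute values and copy them, on a fixed schedule, with at most one writer per segment in each step.

Here $C_0$ is an absolute constant, large enough for Lemma 2.

An *emulation* of $\tau$ steps of $G$ is any schedule of host steps that obeys the following rules.

- All values $(v,0)$ are initially held by all processors.
- Each transmission carries one bit of one value held by the sender.
- A processor may compute a value when it holds all bits of its operands.
- Every value $(v,\tau)$ is eventually computed somewhere.

The schedule may depend on $G$ and $\tau$, and a value may be computed many times in different places. The *slowdown* is the number of host steps divided by $\tau$.

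### C. A Maximal Inequality

Distances in $\mathbb Z^2$ are in the maximum norm. Let $Q(x,\rho)$ be the closed ball of radius $\rho$ about $x$, and let $S^{+D}$ be the set of points within distance $D$ of $S$. For a function $F\ge0$ vanishing outside $X$, write $F(S)=\sum_{y\in S}F(y)$ and
$$MF(y)=\sup_{\rho=0,1,2,\dots}\frac{F(Q(y,\rho))}{(2\rho+1)^2}.$$
We need a standard consequence of the Hardy–Littlewood maximal inequality [14].

**Lemma 1** $\ \sum_{y\in X}\sqrt{MF(y)}\le6\sqrt{A\,F(X)}$.

Proof: For each $y\in X$ with $MF(y)>z^2$, take a ball about $y$ on which the average of $F$ exceeds $z^2$. Select disjoint balls among these greedily, largest first. Their triples cover all such $y$, so there are at most $9F(X)/z^2$ such points. The sum is therefore at most $\int_0^\infty\min\{A,9F(X)/z^2\}\,dz=6\sqrt{A\,F(X)}$. ∎

## III. LOWER BOUND

We first describe a family of realizable graphs. We then choose one of them by looking only at the wiring of the host. Finally, we show that the chosen graph has no fast emulation.

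Let $n$ be sufficiently large. Let $N$ be the largest power of two with $CN\le n$, where $C$ is the constant in the proof of Lemma 2. Put
$$\Lambda=\log N,\qquad k=\lceil\log\log\Lambda\rceil .$$
We often use the fact that every fixed power of $2^k$ is $o(\Lambda)$.

### A. The Guest Graphs

For each *level* $r=1,\dots,k$, we will choose an integer $p_r$ with
$$\frac{\Lambda}{2\cdot4^r}\le p_r\le\frac{\Lambda}{4^r}.\tag{1}$$
There are at least $\Lambda/4^{r+1}$ choices. Put
$$q_r=2^{p_r},\qquad s_r=2^rq_r,\qquad d_r=s_rq_r,$$
so that $s_r^2=2^rd_r$ and $d_r\le N$. We have $p_r-p_{r+1}\ge\Lambda/4^{r+1}$. Hence the $s_r$ are distinct, and $d_k$ and all the ratios $d_r/d_{r+1}$ exceed any fixed power of $\Lambda$.

The graph $G=G(p_1,\dots,p_k)$ contains the quadtree of $\{0,\dots,N-1\}^2$. This tree has a vertex for each dyadic square, joined to the vertices of its four quarters. Its $N^2$ leaves are the *terminals*.

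For each level $r$ we add a network, a variant of the cube-connected cycles [12]. We omit the subscript $r$ when it is clear. Call the dyadic squares of side $d$ *cells* and those of side $s$ *blocks*. A cell is a $q\times q$ array of blocks, and the two coordinates of a block in this array form its $2p$-bit *address*.

Each block receives a path of new vertices $w_0,\dots,w_{2p-1}$. The vertex $w_0$ is joined to the quadtree vertex of the block. A *cube edge* joins $w_i$ to the vertex $w_i$ of the block in the same cell whose address differs exactly in bit $i$.

The degree of $G$ is at most 6. Every vertex is within distance $3\Lambda/2$ of the root, so the diameter is at most $3\Lambda$.

**Lemma 2** *For every choice satisfying (1), the graph $G$ is $n$-realizable.*

Proof: We draw $G$ in the $N\times N$ grid so that each edge has at most three straight pieces, and each point carries $O(1)$ vertices and pieces. Say that a row or column has *order* $i$ if its index is congruent to $2^{i-1}$ modulo $2^i$.

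Place each terminal at its own point. For $i\ge1$, place the square of side $2^i$ with least corner $(x,y)$ at $(x+2^{i-1},y+2^{i-1})$, whose row and column have order $i$. Draw each tree edge along the parent's row and then along the child's column. The edge stays inside the parent's square, and a given row or column is used by parents of at most two sizes. Thus the tree edges have bounded overlap.

Now consider level $r$. Within each block, number the rows of order $r$ as $0,\dots,q-1$, and number the columns of order $r$ likewise. Place $w_i$ in row $i$ and column $i$, which is possible because $2p\le q$. Draw $w_iw_{i+1}$ along row $i$ and column $i+1$. Draw the edge from the block's tree vertex to $w_0$ along the row of that vertex and then along column 0.

Suppose that a cube edge at $w_i$ flips bit $j$ of the horizontal block coordinate $a$. Draw it along column $i$ in each of its two blocks, and between them along row $2^j+(a\bmod2^j)$. Two such edges using the same grid row have the same $j$ and the same $a\bmod 2^j$, so they span disjoint sets of blocks. Draw the vertical cube edges symmetrically.

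Apart from the middle pieces of cube edges, all level-$r$ pieces stay inside their blocks, with $O(1)$ pieces per row or column of a block. A line of order $i$ is used only by level $i$ and by the level, if any, with $s_r=2^i$. Hence the total overlap is at most an absolute constant $C$. Each point carries at most three vertices.

Replace every grid point by a $C\times C$ tile of PEs. The pieces in a grid row are intervals, so they can be colored with $C$ colors such that intersecting pieces have different colors. Make each piece a bus segment in the MSB row of its color, and treat columns likewise. Local links relay words inside the tiles. A word can then cross every edge of $G$ in each direction in $O(1)$ steps. ∎

For terminals $v,u$ in the same level-$r$ cell, the *route* from $v$ to $u$ has three parts.

1) Climb from $v$ to the tree vertex of its block and go to $w_0$.

2) Advance through positions $0,\dots,2p-1$. At position $i$, take the cube edge if bit $i$ of the current address differs from that of $u$'s block.

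3) Return along the path of $u$'s block, go to its tree vertex, and descend to $u$.

**Lemma 3** *Every route has length at most $3\Lambda$. If every terminal takes the route to a uniformly random terminal of its level-$r$ cell, then the expected total number of visits to any vertex is at most $3s_r^2$.*

Proof: The length is at most $2\log s+6p=2r+8p\le3\Lambda$.

A tree vertex receives at most $s^2$ visits on ascents, and at most $s^2$ expected visits on descents. A route is at position $i$ of a path on at most three occasions: before the cube edge, after it, and on the way back. On each occasion, a fixed set of address bits comes from $v$ and the others come from $u$. The address is therefore uniform when $v$ and $u$ are uniform in the cell. So each occasion contributes at most $d^2/q^2=s^2$ expected visits to a given $w_i$. ∎

### B. Choosing the Scales

Fix a static host and a number $T\ge1$. Until Theorem 1, assume that
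$$AT\ge N^2,\qquad AW^2T^2\le N^2\Lambda^2.\tag{2}$$
It follows that $WT\le\Lambda^2$ and $AWT\le N^2\Lambda^2$.

We choose $p_k,\dots,p_1$ in this order, together with functions $F_{k+1},\dots,F_1$ that vanish outside $X$ and take values in $[0,\Lambda^8]$. Lemma 7 will show that $F_r$ bounds the density at which an emulation can pack the terminals. We start with
$$F_{k+1}(y)=2\cdot4^{k+1}T\le\Lambda^3\qquad(y\in X).$$

Suppose that $F_{r+1}$ is defined. Consider a candidate $p_r$ satisfying (1), and let $d$ be its cell side. Let $\rho(y)$ be the largest integer $\rho\le d\Lambda$ such that
$$F_{r+1}(Q(y,\rho))\le d^2/4 .$$
The bound $F_{r+1}\le\Lambda^8$ and inclusion of balls give, respectively,
$$\rho(y)\ge\frac d{8\Lambda^4},\qquad|\rho(x)-\rho(y)|\le\|x-y\|.\tag{3}$$

Call a wire *short* if its size is at most $d/\Lambda^{10}$, *long* if its size exceeds $d\Lambda^4$, and *medium* otherwise. Let $f(y)$ be the number of medium wires through $y$, divided by $B$. Define
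$$F_r(y)=96\cdot8^r\,T\,f(y)\,\frac d{\rho(y)}.\tag{4}$$
By (3), $F_r\le768\cdot8^kTW\Lambda^4\le\Lambda^8$, as required.

We choose the candidate $p_r$ that minimizes $F_r(X)$.

**Lemma 4** *Let $\eta=WT\log\Lambda/\Lambda$. Then $F_1(X)\le2^{59}A\eta^2$.*

Proof: Put $\lambda_r=\max\{F_r(X)/A,\ \Lambda^{-2}\}$. Consider any candidate at level $r$. If $\rho=\rho(y)<d\Lambda$, then
$$d^2/4<F_{r+1}(Q(y,\rho+1))\le9\rho^2\,MF_{r+1}(y).$$
So in all cases
$$\frac d{\rho(y)}\le g(y):=\frac1\Lambda+6\sqrt{MF_{r+1}(y)}.$$
The function $g$ does not depend on the candidate, and Lemma 1 gives $\sum_{y\in X}g(y)\le37A\sqrt{\lambda_{r+1}}$.

Successive candidates have cell sides in ratio 4. A wire is therefore medium for at most $7\log\Lambda+1\le8\log\Lambda$ candidates, and the sum of $f(y)$ over all candidates is at most $8W\log\Lambda$. Since the minimum is at most the average,
$$F_r(X)\le\frac{4^{r+1}}{\Lambda}\cdot96\cdot8^rT\cdot8W\log\Lambda\cdot37A\sqrt{\lambda_{r+1}} .$$
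Both $\eta$ and $\sqrt{\lambda_{r+1}}$ are at least $1/\Lambda$, so we obtain
$$\lambda_r\le2^{17+5r}\,\eta\,\sqrt{\lambda_{r+1}}.\tag{5}$$

Iterating (5) gives
$$\log\lambda_1\le\sum_{r\ge1}2^{1-r}(17+5r)+2\log\eta+2^{-k}\log\frac{\lambda_{k+1}}{\eta^2}.$$
The sum equals 54. The last term is at most 5, because $\lambda_{k+1}/\eta^2\le\Lambda^5$ and $2^k\ge\log\Lambda$. ∎

### C. Counting the Values Computed in a Region

Let $G$ be the graph just chosen. Suppose that $\tau\ge\Lambda^2$ steps of $G$ have an emulation with slowdown at most $T$. For $1\le r\le k+1$, put
$$K_r=3\Lambda\cdot4^{k+1-r},\qquad I_r=\{K_r+1,\dots,2K_r\},$$
and let
$$Z=8TK_1=2\cdot4^rTK_r\le\Lambda^4.\tag{6}$$

We first isolate a short part of the emulation.

**Lemma 5** *There are a time $t_0\ge0$ and an interval of at most $Z$ host steps such that every value with time in $\{t_0+1,\dots,t_0+2K_1\}$ is computed during the interval, and none is computed before it.*

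Proof: Let $\theta(t)$ be the first host step in which a value of time $t$ is computed, with $\theta(0)=0$. This function is strictly increasing.

We have $3K_1\le\Lambda^2\le\tau$ and $\theta(\tau)\le T\tau$. By averaging over consecutive periods of $3K_1$ guest steps, some $t_0$ satisfies
$$\theta(t_0+3K_1)-\theta(t_0)\le6TK_1.$$
Take the host steps after $\theta(t_0)$, up to and including $\theta(t_0+3K_1)$. No value of time greater than $t_0$ is computed earlier. Since the diameter of $G$ is at most $K_1$, each value of time $t_0+3K_1$ depends on all values of time at most $t_0+2K_1$. ∎

Call this interval the *epoch*, and measure guest time from $t_0$. From now on, only computations and transmissions in the epoch are counted.

An *$r$-value* is a value $(v,t)$ with $v$ a terminal and $t\in I_r$. There are $N^2K_r$ of them.

For $r\le k$, the *walk* from an $r$-value $(v,t)$ is the following random sequence of values. Choose, independently and uniformly, a terminal $u$ of the level-$r$ cell of $v$, a time $t'\in I_{r+1}$, and a bit position $\beta$. Follow the route from $v$ to $u$, decreasing the time by one at each edge. Then stay at $u$, decreasing the time by one until it reaches $t'$. There is enough time because $t-t'>K_r/2\ge3\Lambda$.

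Each value on the walk is an operand of the preceding one, and the last is an $(r+1)$-value. We say that the walk *uses* bit $\beta$ of each of its values.

Start one walk from every $r$-value. By Lemma 3, a given value is visited at most $3s_r^2$ times in expectation by walks following their routes. Indeed, each position on a route corresponds to at most one starting time. Walks that have finished their routes contribute at most $K_r\le s_r^2$ further expected visits. Thus, for each bit of each value,
$$\mathbb E[\text{number of walks using the bit}]\le\frac{4s_r^2}B=\frac{4\cdot2^rd_r}B.\tag{7}$$

A single broadcast on a long wire may help many regions at once, so we treat such broadcasts separately. A bit of a value is *$r$-exposed* if it is transmitted on a wire that is long at level $r$.

Declare all $(k+1)$-values *good*. For $r\le k$, an $r$-value is *good* if, with probability at least $3/4$, its walk uses no $r$-exposed bit and ends at a good $(r+1)$-value.

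**Lemma 6** *At least half of the 1-values are good.*

Proof: The wires have total size at most $AWB$, so at most $ZAWB/(d_r\Lambda^4)$ bits are $r$-exposed. By (6) and (7), the walk from a uniformly random $r$-value uses such a bit with probability at most
$$\frac1{N^2K_r}\cdot\frac{ZAWB}{d_r\Lambda^4}\cdot\frac{4\cdot2^rd_r}B=\frac{8^{r+1}AWT}{N^2\Lambda^4}\le\frac1\Lambda .$$
This walk ends at a uniformly random $(r+1)$-value.

Let $\delta_r$ be the fraction of $r$-values that are not good. Markov's inequality gives $\delta_r\le4(\delta_{r+1}+1/\Lambda)$. Since $\delta_{k+1}=0$, we get $\delta_1\le4^{k+1}/\Lambda\le1/2$. ∎

The next lemma counts distinct values, however many copies of them the emulation makes. Put $D_r=d_r\Lambda$ for $r\le k$, and $D_{k+1}=0$.

**Lemma 7** *For every $S\subseteq\mathbb Z^2$ and $1\le r\le k+1$, at most $K_rF_r(S^{+D_r})$ good $r$-values are computed by processors in $S$.*

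Proof: We use downward induction on $r$. For $r=k+1$, each processor computes at most $Z=K_{k+1}\cdot2\cdot4^{k+1}T$ values, as required.

Let $r\le k$. We use $d$, $\rho$, $f$ and the wire classes of level $r$. Suppose that $m$ good $r$-values are computed in $S$. For each of them, fix one such computation and start its walk.

*Traces.* Consider a walk $z_0,z_1,\dots$ with bit position $\beta$, where the fixed computation of $z_0$ takes place at $x\in S$. The processor $x$ held bit $\beta$ of $z_1$ at that moment. Follow this bit backward, through the transmissions that delivered it, to a computation of $z_1$. From there follow bit $\beta$ of $z_2$, and so on. We arrive at a processor $x'$ that computed the last value of the walk.

Call the resulting sequence of transmissions the *trace*. Its transmissions occur in distinct steps, all in the epoch by Lemma 5, so there are at most $Z$ of them. If $x'\ne x$, the union of their wires is connected and contains $x$ and $x'$.

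Give a transmission on a medium wire $w$ the *cost*
$$\sum_{y\in w\cap S^{+D_r}}\frac1{\rho(y)},$$
and give all other transmissions cost zero.

*Each trace has expected cost at least $1/12$.* Write $\rho_0=\rho(x)$ and $Q_0=Q(x,\rho_0/2)$. By (3) and the separation of the scales, $D_{r+1}\le\rho_0/2$. By the induction hypothesis, the number of good $(r+1)$-values computed in $Q_0$ is at most
$$K_{r+1}F_{r+1}(Q(x,\rho_0))\le K_{r+1}d^2/4.$$
The end of the walk is uniform over $K_{r+1}d^2$ values, so it is one of these with probability at most $1/4$. Since $z_0$ is good, it follows that with probability at least $1/2$ the trace has no long wire and $x'\notin Q_0$.

In that event, the wires of the trace contain a point at each distance $0,1,\dots,\lfloor\rho_0/2\rfloor$ from $x$. The short wires of the trace contain at most
$$Zd/\Lambda^{10}\le d/\Lambda^6\le\rho_0/4$$
points in all. Hence at least $\rho_0/4$ points of $Q_0$ lie on its medium wires. Each such point $y$ lies in $S^{+D_r}$ and has $\rho(y)\le3\rho_0/2$ by (3). The cost is then at least $1/6$, which proves the claim.

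*The total cost.* All transmissions in the epoch together cost at most $ZB\sum_{y\in S^{+D_r}}f(y)/\rho(y)$. A trace contains a given transmission only if its walk uses the transmitted bit. So (7) gives
$$\frac m{12}\le\frac{4\cdot2^rd}B\cdot ZB\sum_{y\in S^{+D_r}}\frac{f(y)}{\rho(y)} .$$
By (4) and (6), this is exactly $m\le K_rF_r(S^{+D_r})$. ∎

We can now prove the main theorem.

**Theorem 1** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let a static host have area $A$ and width $W$, and let $T\ge1$ satisfy*
$$AW^2T^2\le c\left(\frac{n\log n}{\log\log n}\right)^2 .$$
*Then there is an $n$-realizable graph $G$ such that, for every $\tau\ge\log^2n$, every emulation of $\tau$ steps of $G$ on this host has slowdown greater than $T$.*

Proof: Since $N=\Theta(n)$, we can choose $c$ so that the hypothesis implies
$$AW^2T^2<2^{-60}(N\Lambda/\log\Lambda)^2.$$
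If $AT<N^2$, any graph of Section III-A will do, because at least $N^2\tau$ values must be computed.

Otherwise (2) holds, and we take the graph of Section III-B. Suppose that it has an emulation with slowdown at most $T$. By Lemma 5, every 1-value is computed in the epoch. Lemma 6, Lemma 7 with $S=X$, and Lemma 4 then give
$$N^2/2\le F_1(X)\le2^{59}A\eta^2<N^2/2,$$
a contradiction. ∎

## IV. SIMULATION ALGORITHM

We now construct hosts that meet the bound. The algorithm has the local, global and local phases of [10], and it uses pipelining, as does [8]. Hierarchies of static buses placed in different rows also appear in [11].

**Lemma 8** *Let $T\le n$ be powers of two. There is a square mesh with*
$$O\left(\frac{n^2}T+\left(\frac{n\log n}{T\log2T}\right)^2\right)$$
*processors that simulates any step of the $n\times n$ MSB on-line in $O(T)$ steps. It has at most two statically partitioned word-wide buses in each row and column, and the partitions may differ from line to line. Its buses follow the write rule of the MSB, and each processor stores $O(T)$ words.*

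Proof: Put $b=2T$ and $J=\lceil\log_bn\rceil$. Let $\sigma$ be the least power of two that is at least $\max\{J,\sqrt T\}$. Assign each $T\times T$ tile of the MSB to a $\sigma\times\sigma$ tile of the host. The host has $(n\sigma/T)^2$ processors, as claimed.

The first bus of each host row and column is partitioned at the tile boundaries. These buses move a word anywhere within a tile in $O(1)$ steps.

Divide each row of tiles into aligned *$j$-groups* of $b^j$ tiles, truncated at the border of the mesh. Call $j$-groups *siblings* if they lie in the same $(j+1)$-group. For $0\le j<J$, the second bus in row $j$ of the tiles is partitioned at the boundaries of the $j$-groups. Columns are treated symmetrically.

If $\sigma\le T$, each processor simulates a square of $(T/\sigma)^2\le T$ PEs. Otherwise we use a $T\times T$ corner of the host tile. Only $O(T)$ local links leave a tile, so local communication and computation take $O(T)$ steps. We describe the row broadcasts, since the column broadcasts are symmetric.

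**Phase 1:** *{local summaries}*

For each of its $T$ MSB rows, a tile determines whether it is *cut*, meaning that the bus is sectioned inside it. It also computes the join $a$ of the words written inside it on the segment that reaches its right side.

To do so, each processor summarizes its own PEs, and the summaries are scanned along local links. If $\sigma\le T$, a host row performs $T/\sigma$ scans of length $\sigma$. Otherwise it performs at most one scan of length $T$. This takes $O(T)$ steps.

**Phase 2:** *{words entering each tile}*

For each MSB row, tile $i$ needs the join of $a(i')$ over all tiles $i'<i$ with no cut tile strictly between $i'$ and $i$. We perform the following operations for all $j$ in parallel.

1) Each $j$-group learns on its bus whether it is cut, that is, whether it contains a cut tile. Scans over the siblings tell it whether some sibling on its left is cut, and whether some sibling on its right is cut.

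2) Each tile learns whether it has a cut tile on its left within its $j$-group. This is the OR of the left-hand bits from 1) at the levels $j'<j$. It is computed on column bus $j$ of the tile, with row $j'$ supplying bit $j'$. The right side is handled likewise.

3) Each $j$-group $\gamma$ computes on its bus the join $a(\gamma)$ of $a(i')$ over its tiles $i'$ that have no cut tile on their right within $\gamma$.

4) A scan gives each $\gamma$ the join $e(\gamma)$ of $a(\gamma')$ over its left siblings $\gamma'$ that have no cut sibling strictly between them and $\gamma$. The group broadcasts $e(\gamma)$.

5) Each tile joins, on one column bus, the words $e(\gamma)$ of those groups $\gamma$ containing it in which it has no cut tile on its left.

For correctness, let $i'<i$. There is a unique level at which these tiles lie in distinct siblings $\gamma'$ and $\gamma$. The tiles between them lie in $\gamma'$, in the intervening siblings, or in $\gamma$. Operations 3), 4) and 5) test these three parts respectively.

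Apart from the scans, each operation takes $O(1)$ steps per MSB row; an argument equal to $\perp$ is announced in a separate step. A scan passes through one group in $O(1)$ steps, using the group's bus and one local link. Pipelining the $T$ rows through at most $b$ siblings takes $O(T+b)=O(T)$ steps. Words entering from the right are computed by the mirror image of Phases 1 and 2.

**Phase 3:** *{local distribution}*

Each tile repeats its local scans in both directions, starting from the entering words. Every PE obtains the join on its segment in $O(T)$ steps. ∎

This host has width at most 12. On the program of a realizable graph, the cuts and the writers are known in advance, and each join has at most one argument other than $\phi$. The algorithm then only computes and copies values, so it is an emulation in the sense of Section II-B.

Let $A^*(n,T)$ be the least area of a static host of width at most 12 that emulates every $n$-realizable graph, for every $\tau\ge\log^2n$, with slowdown at most $T$.

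**Theorem 2** *For every fixed $\varepsilon>0$ and all $\log^\varepsilon n\le T\le n$,*
$$A^*(n,T)=\Theta\left(\frac{n^2}T+\left(\frac{n\log n}{T\log\log n}\right)^2\right).$$

Proof: For the lower bound, the first term follows by counting values and the second from Theorem 1. For the upper bound, round $n$ up to a power of two. Apply Lemma 8 with a power of two that is a sufficiently small constant fraction of $T$, and use $\log T\ge\varepsilon\log\log n$. ∎

**Corollary 1** *Among static hosts of width at most 12, the best slowdown for emulating all $n$-realizable graphs is $\Theta(h)$ subject to $A=O(n^2)$. It is $\Theta(h^2)$ subject to the work-preserving condition $AT=O(n^2)$.*

Proof: Theorem 1 gives both lower bounds. Theorem 2 with $T=h$ and $T=h^2$ gives the upper bounds. ∎

## V. CONCLUDING REMARKS

We have shown that, for emulations without encoding, static wiring cannot replace the switches of the MSB at constant cost in both area and time. This is already true when the switches are used only to adapt the wiring to a program before it starts.

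The drawing in Lemma 2 also gives each guest graph an ordinary VLSI layout of area $O(n^2)$, and Theorem 1 holds with $B=1$. Hence a circuit that emulates every bounded-degree circuit of area $a$ with slowdown $T$ has area $\Omega(a\log^2a/(T\log\log a)^2)$, even if it contains unit-delay buses. In particular, the $O(\log a)$ slowdown of the linear-area universal circuit of Bay and Bilardi [1] is within a factor $O(\log\log a)$ of optimal in this model.

Two questions remain. First, for constant slowdown our bounds on the area are $\Omega(n^2h^2)$ and $O(n^2\log^2n)$, which differ by a factor $(\log\log n)^2$. Second, the proof follows individual bits through the host, and we do not know whether the same trade-off holds when transmitted data may be encoded.
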